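\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{Alg}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\poi}{poi}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\ramp}{ramp}
\title{The Exact Price of Instance Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
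A learner receives $n$ independent draws from an arbitrary discrete distribution and must approximate it in $\ell_1$ distance. Valiant and Valiant showed that the learner can come within an additive $o(1)$ of an oracle that is told the distribution up to relabeling. We determine the best possible additive term, including its leading constant. It equals $(c_*+o(1))/\sqrt{\log n}$, where $c_*=\kappa\cdot\max_{\lambda>0}(1-e^{-\lambda})/\sqrt{\lambda}$, and $\kappa$ is the supremum over $d>0$ of $d$ times the error of best approximation of $\sgn y$, on $|y|\ge d$, by entire functions of exponential type one.

We also determine the exact asymptotics for distributions of support size at most $k$, for every $k\ge n^{1/3+\eps}$ and every $n^{\eps}\le k\le n^{1/3-\eps}$. A single algorithm, which is not told $k$, is optimal throughout the first range. It uses linear programming to minimize the worst regret over all histograms that are consistent with the sample.
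\end{abstract}

\section{Introduction}

Suppose that you are learning a discrete distribution from samples, and someone offers to tell you its list of probabilities with the labels erased. How much is that offer worth?

Let $\opt(p,n)$ be the least expected $\ell_1$ error that can be achieved from $n$ samples by an algorithm that knows $p$ up to relabeling. The main theorem of Valiant and Valiant~\cite{VV16} gives one algorithm whose expected error is at most $\opt(p,n)+o(1)$ for every $p$. So the value of the offer tends to zero. In this paper we compute that value. Two informal examples indicate what the answer must account for.

\begin{example}\label{ex:hidden}
There is a random variable $X$ that always has $|X|\ge0.7$, that is positive with probability above $2/3$, and that nevertheless satisfies $\E\sin(\omega X)=0$ for $|\omega|\le1$ (see Appendix~\ref{ap:kappa}). Thus $X$ and $-X$ have very different medians but agree at all low frequencies. Take about $n$ domain elements, with $\sqrt{np(x)}$ distributed like $1+X/\sigma$, or else like $1-X/\sigma$. Sampling blurs $\sqrt{np(x)}$ much as Gaussian noise of variance $1/4$ would, and this hides the difference once $\sigma$ exceeds about $2\sqrt{\log n}$. The oracle knows on which side of $1/n$ the median probability lies. It therefore gains on the order of $1/(n\sigma)$ per observed element.
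\end{example}

\begin{example}\label{ex:small}
Suppose that $p$ has only $\sqrt n$ elements in its support. The empirical distribution then has expected error at most $n^{-1/4}$, so an additive guarantee of order $1/\sqrt{\log n}$ says nothing. A useful guarantee must shrink along with the difficulty of the instance.
\end{example}

The constant in our results measures the extreme case of Example~\ref{ex:hidden}. Let $\BB_\sigma$ be the set of entire functions of exponential type at most $\sigma$ that are real and bounded on $\R$. These are the bounded functions with no frequencies above $\sigma$. Define
\[
A(d)=\inf_{S\in\BB_1}\ \sup_{|y|\ge d}|S(y)-\sgn y|,\qquad
\kappa=\sup_{d>0}\,d\,A(d),\qquad
\gamma(t)=\sup_{\lambda>t}\frac{1-e^{-\lambda}}{\sqrt\lambda}.
\]
The ratio in the last definition increases up to the root $\lambda_*=1.2564\ldots$ of $e^\lambda=1+2\lambda$ and then decreases. Hence $\gamma(t)=0.6381\ldots$ for $0\le t\le\lambda_*$. All logarithms are natural.

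\begin{theorem}\label{thm:main}
Let $c_*=\kappa\gamma(0)$. There is an algorithm that, given $n$ independent draws from any discrete distribution $p$, outputs a labeled vector $q$ with
\[
\E\|p-q\|_1\le\opt(p,n)+\frac{c_*+o(1)}{\sqrt{\log n}}.
\]
Conversely, for every algorithm and every $n$ there is a distribution $p$ on which
\[
\E\|p-q\|_1\ge\opt(p,n)+\frac{c_*-o(1)}{\sqrt{\log n}}.
\]
Both $o(1)$ terms depend on $n$ alone.
\end{theorem}

We do not have a closed form for $\kappa$. The following bounds are proved in Appendix~\ref{ap:kappa}.

\begin{fact}\label{fact:kappa}
$0.24<\kappa<0.281$, and hence $0.153<c_*<0.180$.
\end{fact}

Theorem~\ref{thm:main} is the case $k=\infty$ of a result that also answers Example~\ref{ex:small}. Define the minimax \emph{regret} for support size $k$ by
\[
\Reg(n,k)=\inf_{\text{algorithms}}\ \ \sup_{p:\,|\mathrm{supp}(p)|\le k}\ \big(\E\|p-q\|_1-\opt(p,n)\big).
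\]

\begin{theorem}\label{thm:k}
Fix $\eps>0$. The following hold as $n\to\infty$, uniformly in $k$.
\begin{enumerate}
\item If $n^{1/3+\eps}\le k\le\infty$, then
\[
\Reg(n,k)=(\kappa+o(1))\;\gamma(n/k)\,\sqrt{\frac{2}{\log\left(\min(k,n)^3/n\right)}}\,.
\]
This is attained by Algorithm~\ref{alg:learn}, which is told neither $k$ nor $\eps$.
\item If $n^{\eps}\le k\le n^{1/3-\eps}$, then $\Reg(n,k)=(1+o(1))\sqrt{2k/(\pi n)}$. This is attained by the empirical distribution.
\end{enumerate}
\end{theorem}

In Example~\ref{ex:small}, for instance, the regret is $(2\kappa+o(1))\,n^{-1/4}/\sqrt{\log n}$. The second part of the theorem is much easier than the first. It shows that $n^{1/3}$ is the true threshold for the logarithmic gain. The theorem leaves open the windows $k=n^{1/3+o(1)}$ and $k=n^{o(1)}$.

The guarantees for our algorithm follow from a bound that holds for each individual distribution. Let
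\[
\Psi(p)=\sum_x\sqrt{\frac{p(x)}{n}}\left(1-e^{-np(x)}\right),\qquad
V(p)=\sum_x\min\left(p(x),\sqrt{\frac{p(x)}{n}}\right).
\]
We have $\Psi(p)\le V(p)\le1$, and $2V(p)$ is the standard bound on the expected error of the empirical distribution.

\begin{theorem}\label{thm:instance}
For each $\eps>0$ there is a sequence $\delta_n\to0$ such that, whenever $n^{-1/3+\eps}\le v\le1$ and $V(p)\le v$, the output of Algorithm~\ref{alg:learn} satisfies
\[
\E\|p-q\|_1\le\opt(p,n)+\frac{\kappa\,\Psi(p)+\delta_n v}{\sqrt{\log(nv^3)}}.
\]
\end{theorem}

\subsection{Our Approach}

The algorithm has two stages. The first writes down the polytope of all histograms that fit the sample. We show that the members of this polytope nearly agree on every function of $\sqrt{np(x)}$ whose frequencies stay below about $2\sqrt{\log(nv^3)}$. The lower bound shows that this cutoff, including the factor $2$, is the right one.

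The second stage groups together the elements with nearly equal counts. For each group it chooses the probability whose worst regret over the polytope is least. To bound that regret, suppose that one plausible histogram would prefer a value $b$ above our choice and another would prefer a value $b'$ below it. The two histograms must then disagree on a function that resembles a step. An approximation of the step by low frequencies limits this disagreement, and when $b=b'$ it yields $\kappa$ directly. For $b\ne b'$ we average a one-parameter family of shifted approximations, and show that unequal distances are never worse.

The lower bound uses the dual of the same approximation problem to build the random variable of Example~\ref{ex:hidden}. When $k$ is small, we place many independent copies of that example at slightly different probabilities. Each copy then has only about $\sqrt{k^3/n}$ elements, which accounts for the logarithm in Theorem~\ref{thm:k}.

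\subsection{Related Work}

Corrections to the empirical distribution go back to Good and Turing~\cite{Good}. Comparison with an oracle that knows the parameters up to permutation belongs to the compound decision theory of Robbins~\cite{Robbins,GR}. Orlitsky and Suresh~\cite{OS} studied this comparison for distribution estimation in Kullback--Leibler divergence. For that loss, Han, Niles-Weed, Shen and Wu~\cite{HNSW} showed that nonparametric maximum likelihood attains the optimal regret $\min(k/n,n^{-2/3})$ up to logarithmic factors. The oracle there computes posterior means, which are simple functions of the expected fingerprint. For $\ell_1$ loss it computes posterior medians, and this makes the problem one of deconvolution, with the logarithmic rates typical of that subject~\cite{CH,Fan}.

\medskip
\noindent\textbf{Approximation theory and sharp constants.}
Pairing an estimator built from a best approximation with a lower bound built from the dual measures is a method of Lepski, Nemirovski and Spokoiny~\cite{LNS}. Cai and Low~\cite{CL} used it to find an exact minimax constant, expressed through Bernstein's constant, for estimating the $\ell_1$ norm of a Gaussian mean. Polyanskiy, Suresh and Wu~\cite{PSW} analyzed linear programs for mixture problems through generating functions in the complex plane. Han, Jiao and Weissman~\cite{HJW18} showed that the \emph{unlabeled} distribution can be learned to error of order $\sqrt{k/(n\log n)}$. Both the threshold $k\approx n^{1/3}$ and the idea of treating each range of probabilities separately appear in their work. The constant $\sqrt{2/\pi}$ in the second part of Theorem~\ref{thm:k} is familiar from worst-case $\ell_1$ estimation~\cite{HJW15,KOPS}.

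The function $A(d)$ was studied by Eremenko and Yuditskii~\cite{EY}. They described the extremal polynomials and entire functions by conformal maps and found the asymptotics of $A(d)$ for large $d$. The property of the extremal function that we need (Lemma~\ref{lem:shape}) comes from the same alternation argument, and we include a proof. Minimizing the worst regret over a set of priors is a classical principle~\cite{Berger}. Optimizing over a confidence set of priors was used for empirical Bayes inference by Ignatiadis and Wager~\cite{IW}.

\medskip
\noindent\textbf{Relation to~\cite{VV16}.}
The problem and the benchmark are those of Valiant and Valiant. Their algorithm, building on~\cite{VV11}, fits one histogram by linear programming and outputs Poisson-weighted medians of a regularized version of it. Their proof gives an inverse-polylogarithmic additive term, and they note that a term of order $n^{-1/2}$ is unavoidable. We know of no published determination of the optimal term. From their paper we take the use of linear programs over histograms, the weighted deviation $\dev$, the comparison with medians of the realized sample, and the device of isolating a ``faithful'' event. The exact constant and the dependence on $k$ need further ingredients: the exact frequency cutoff, the hedged choice of value, a comparison with the oracle over groups of counts, and a matching lower bound.

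\subsection{Definitions}

Distributions are supported on $\mathbb N$. Algorithms may be randomized and, as in~\cite{VV16}, their output need not sum to one. Formally,
\[
\opt(p,n)=\inf_{\mathcal A}\ \sup_{\iota}\ \E\,\|\iota(p)-\mathcal A(S)\|_1,
\]
where $\iota$ ranges over injections of the support of $p$ into $\mathbb N$, and $S$ consists of $n$ draws from the relabeled distribution $\iota(p)$.

Throughout, $n$ is large and $\ell=\log n$. The letters $C,c$ denote positive constants. They may depend on parameters declared to be fixed, but never on $n$, $k$ or $p$. We write $\|F\|$ for the supremum of $|F|$ on $\R$, and $H[f]$ for $\int f\,dH$. Let $\poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$ and $P_J(\lambda)=\sum_{j\in J}\poi(\lambda,j)$.

\begin{definition}
Let $\lambda_x=np(x)$, and let $N_x$ be the number of occurrences of $x$ in the sample. The (rescaled) \emph{histogram} of $p$ is the measure $G=\sum_{x:p(x)>0}\delta_{\lambda_x}$, so that $G[\lambda]=n$. For a set $J$ of positive integers, the \emph{fingerprint} entry $\FF_J$ is the number of $x$ with $N_x\in J$.
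\end{definition}

\begin{definition}
The \emph{bins} are the classes into which the value of $\lfloor\ell^4\sqrt j\rfloor$ divides the positive integers $j$. For a bin $I$, let $u_I=\sqrt{\min I}$, and define its \emph{window} $W_I=\{\lambda\ge0:|\sqrt\lambda-u_I|\le\ell\}$. Let $J_I$ be the set of positive integers in $W_I$, and let $m_I=G[P_{J_I}]$. For a measure $H$ and a real number $a$, let
\[
\dev_I(H,a)=H\big[\,|\lambda-a|\,P_I(\lambda)\big],\qquad \err_I(a)=\sum_{x:N_x\in I}|\lambda_x-a|.
\]
\end{definition}

The window has length $|W_I|\le4\ell^2u_I$, and the bin has at most $1+3u_I\ell^{-4}$ members.

We use the following standard facts. If $Z$ is Poisson, or is a sum of independent indicators, then the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr\big[\,|\sqrt Z-\sqrt{\E Z}|\ge t\,\big]\le2e^{-t^2}.
\end{equation}
For $\lambda\ge0$ and complex $w$,
\begin{equation}\label{eq:poi}
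\poi(\lambda,j)\le(j+1)^{-1/2},\qquad |\poi(w^2,j)|=\poi(|w|^2,j)\,e^{2(\Im w)^2}.
\end{equation}
If $F\in\BB_\sigma$, then $|F(w)|\le\|F\|e^{\sigma|\Im w|}$, and $F'\in\BB_\sigma$ with $\|F'\|\le\sigma\|F\|$ (see~\cite{Boas}). In particular, bounded subsets of $\BB_\sigma$ are normal families. Types add under multiplication.

Fix an even Schwartz function $\KK$ whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $\KK_\sigma(y)=\sigma\KK(\sigma y)$. For bounded $f$ we have $f*\KK_\sigma\in\BB_\sigma$ and $\|f*\KK_\sigma\|\le C\|f\|$. By Taylor's theorem, if $f^{(m-1)}$ is Lipschitz then
\begin{equation}\label{eq:smooth}
\|f*\KK_\sigma-f\|\le C_m\,\sigma^{-m}\|f^{(m)}\|.
\end{equation}
Let $S_0=\sgn*\KK\in\BB_1$. The difference $S_0-\sgn$ decays faster than any power. Finally, let
\[
\chi(y)=\prod_{m\ge1}\left(\frac{\sin(y/(4m^2))}{y/(4m^2)}\right)^2 .
\]
Then $\chi\in\BB_1$, $0\le\chi\le1$ and $\chi(0)=1$. The factors with $m\le\sqrt{|y|/8}$ are at most $1/4$, so $\chi(y)\le Ce^{-c\sqrt{|y|}}$. Hence $\chi$ is also a Schwartz function.

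\section{Constraining the histogram}

The first stage keeps every histogram that predicts the fingerprint correctly on every interval of counts. Let $\Gamma=\{n^{-4},2n^{-4},\ldots,n\}$.

\begin{center}\fbox{\parbox{6in}{
\begin{Alg}\label{alg:set}\normalfont ~\\
\textbf{Input:} The fingerprint of $n$ samples.\\
\textbf{Output:} The polytope $\HH$ of nonnegative measures $H$ on $\Gamma$ such that
\begin{itemize}
\item $H[\lambda]=n$, and
\item $\big|\sqrt{H[P_J]}-\sqrt{\FF_J}\big|\le2\ell$ for every interval $J\subseteq\{1,\ldots,n\}$.
\end{itemize}
\end{Alg}}}\end{center}

Each condition of the second kind is a pair of linear inequalities in $H$. The analysis of $\HH$ is deterministic once the sample has the following properties.

\begin{definition}
A sample is \emph{faithful} if:
\begin{enumerate}
\item[(F1)] every observed $x$ has $|\sqrt{N_x}-\sqrt{\lambda_x}|\le\ell/2$;
\item[(F2)] $|\sqrt{\FF_J}-\sqrt{G[P_J]}|\le\ell$ for every interval $J\subseteq\{1,\ldots,n\}$;
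\item[(F3)] $|\err_I(a)-\dev_I(G,a)|\le5\ell^4u_I(\sqrt{m_I}+1)$ whenever $u_I\le n^{1/3}$ and $a\in W_I$.
\end{enumerate}
\end{definition}

The next lemma, proved in Appendix~\ref{ap:band}, says that frequency $\sigma$ amplifies the sampling noise by a factor of about $e^{\sigma^2/8}$.

\begin{lemma}\label{lem:band}
Fix $\eps>0$ and $\eta\in(0,\frac1{10})$. For $\sqrt{\eps\ell}\le\sigma\le2\sqrt\ell$, put
\[
\rho=\frac{(1+2\eta)^2\sigma^2}{8(1-2\eta)},\qquad \Delta_I=\ell^5e^\rho(\sqrt{m_I}+1)+\ell^{-9}m_I .
\]
Suppose that the sample is faithful, $H\in\HH$, and $u_I\le n^{1/3}$. Then every even $F\in\BB_{(1+\eta)\sigma}$ satisfies
\[
\big|(H-G)[F(\sqrt\lambda)P_I(\lambda)]\big|\le C\|F\|\,\Delta_I .
\]
\end{lemma}

\section{Hedging the median}

If $G$ were known, the natural value for the elements of bin $I$ would be the weighted median that minimizes $\dev_I(G,\cdot)$. The members of $\HH$ have different medians, and the second stage compromises among them.

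\begin{center}\fbox{\parbox{6in}{
\begin{Alg}\label{alg:learn}\normalfont ~\\
\textbf{Input:} $n$ samples.\\
\textbf{Output:} A labeled vector $q$.
\begin{itemize}
\item Run Algorithm~\ref{alg:set} to obtain $\HH$.
\item For each bin $I$ with $\FF_I>0$, let $a_I$ be a point $a\in W_I\cap\Gamma$ that minimizes
\[
\max_{b\in W_I\cap\Gamma}\ \max_{H\in\HH}\ \big(\dev_I(H,a)-\dev_I(H,b)\big).
\]
If $\HH$ is empty, let $a_I=\min I$.
\item Set $q(x)=a_I/n$ if $N_x\in I$, and $q(x)=0$ if $x$ was not observed.
\end{itemize}
\end{Alg}}}\end{center}

The inner maximum is a linear program, so the algorithm consists of polynomially many linear programs of polynomial size. We have not tried to make it practical.

Its analysis uses three more lemmas. For $s<t$, let $\ramp_{s,t}$ be the continuous function that equals $-1$ to the left of $s$, equals $1$ to the right of $t$, and is linear in between. Let $\phi^-_{s,t}$ be $\ramp_{s,t}$ with its negative values replaced by $-1$. Let $\phi^+_{s,t}$ be $\ramp_{s,t}$ with its positive values replaced by $1$. The first lemma reduces the regret to a comparison of these two functions.

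\begin{lemma}\label{lem:hedge}
Let $\mathcal M$ be a nonempty family of nonnegative measures on $\R$ of uniformly bounded mass, let $W$ be a compact interval, and let $R\ge0$. Suppose that
\[
\mu[\phi^-_{s,t}]-\nu[\phi^+_{s,t}]\le\frac{4R}{t-s}\qquad\text{for all }\mu,\nu\in\mathcal M\text{ and all }s<t\text{ in }W.
\]
Then there is an $a\in W$ such that $\mu\big[|\lambda-a|-|\lambda-b|\big]\le R$ for all $\mu\in\mathcal M$ and $b\in W$.
\end{lemma}

The second lemma places a low-frequency function almost between $\phi^-$ and $\phi^+$. This is where $\kappa$ enters.

\begin{lemma}\label{lem:sandwich}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $\sigma\ge1$ and $0\le s<t$, with $h=(t-s)/2$, there is an even $F\in\BB_{(1+\eta)\sigma}$ such that $\|F\|\le C_\eta$ and, for all $\lambda\ge0$,
\[
\phi^-_{s,t}(\lambda)-\frac{\EE(\lambda)}h\le F(\sqrt\lambda)\le\phi^+_{s,t}(\lambda)+\frac{\EE(\lambda)}h,
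\qquad\text{where }\ \EE(\lambda)=\frac{2(\kappa+\eta)\sqrt\lambda}{\sigma}+\frac{C_\eta}{\sigma^2}.
\]
\end{lemma}

The third says that the oracle gains little by using more than one value per bin. Working with bins, and not with individual counts, is what keeps the fluctuations small enough to reach $k=n^{1/3+\eps}$.

\begin{lemma}\label{lem:oracle}
For every $p$,
\[
n\cdot\opt(p,n)\ \ge\ \E\Big[\sum_{x:N_x=0}\lambda_x+\sum_I\min_a\err_I(a)\Big]-C\Big(\frac{nV(p)}{\ell}+1\Big).
\]
\end{lemma}

Lemmas~\ref{lem:hedge} and~\ref{lem:sandwich} are proved in Appendix~\ref{ap:approx}. Appendix~\ref{ap:upper} proves Lemma~\ref{lem:oracle} and deduces Theorem~\ref{thm:instance}.

\section{Hiding the median}

The lower bound starts from a light-tailed and nearly extremal version of the random variable in Example~\ref{ex:hidden}.

\begin{lemma}\label{lem:dual}
For every $\kappa'\in(0,\kappa)$ there are a random variable $X$ and constants $d,c,C>0$ such that
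\[
|X|\ge d,\qquad d\cdot\E\sgn X>\kappa',\qquad \E\sin(\omega X)=0\ \text{ for }|\omega|\le1,\qquad \Pr[|X|>t]\le Ce^{-c\sqrt t}.
\]
\end{lemma}

Someone who cannot tell $X$ from $-X$ can do no better than to guess $0$. Someone who can tell them apart may guess $d$ or $-d$, and gains $\E|X|-\E|X-d|=d\cdot\E\sgn X$. In Appendix~\ref{ap:lower} we prove the lemma, turn this observation into the following bound, and complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:k}.

\begin{proposition}\label{prop:lower}
Fix $\eps>0$. Uniformly for $n^{1/3+\eps}\le k\le n$, with $L=\frac12\log(k^3/n)$,
\[
\Reg(n,k)\ge(\kappa-o(1))\,\gamma(n/k)/\sqrt L .
\]
\end{proposition}

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{Berger} J. O. Berger. \emph{Statistical Decision Theory and Bayesian Analysis}. Springer, 2nd edition, 1985.
\bibitem{Bernstein} S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37, 1914.
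\bibitem{Boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{CH} R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{EY} A. Eremenko and P. Yuditskii. Uniform approximation of $\sgn x$ by polynomials and entire functions. \emph{J. Anal. Math.} 101, 2007. arXiv:math/0604324.
\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.
\bibitem{Good} I. J. Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika} 40, 1953.
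\bibitem{GR} E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. In \emph{Optimality: The Third Erich L. Lehmann Symposium}, 2009.
\bibitem{HJW15} Y. Han, J. Jiao, and T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. \emph{IEEE Trans. Inform. Theory} 61, 2015.
\bibitem{HJW18} Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In \emph{COLT}, 2018.
\bibitem{HNSW} Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.
\bibitem{IW} N. Ignatiadis and S. Wager. Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem{KOPS} S. Kamath, A. Orlitsky, D. Pichapati, and A. T. Suresh. On learning distributions from their samples. In \emph{COLT}, 2015.
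\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{OS} A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good--Turing good. In \emph{NIPS}, 2015.
\bibitem{PSW} Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
\bibitem{Robbins} H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In \emph{Second Berkeley Symposium}, 1951.
\bibitem{VV11} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In \emph{STOC}, 2011.
\bibitem{VV16} G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. In \emph{STOC}, 2016. arXiv:1504.05321.
\bibitem{VC} R. S. Varga and A. J. Carpenter. On a conjecture of S. Bernstein in approximation theory. \emph{Math. USSR-Sb.} 57, 1987.
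\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:instance}}\label{ap:upper}

\subsection{Faithful samples}

Since $\poi(\lambda,j)\le\lambda\poi(\lambda,j-1)$ for $j\ge1$, inequality~\eqref{eq:chernoff} gives, uniformly in $\lambda$,
\begin{equation}\label{eq:tail}
\sum_{j\ge1:\ |\sqrt j-\sqrt\lambda|>\ell/2}\poi(\lambda,j)\le\lambda\, n^{-\omega(1)} .
\end{equation}
In particular, $P_I(\lambda)\le\lambda n^{-\omega(1)}$ for $\lambda\notin W_I$. Note also that under (F1), $N_x\in I$ implies $\lambda_x\in W_I$.

\begin{lemma}\label{lem:faithful}
The sample is faithful with probability $1-n^{-\omega(1)}$. If it is faithful, then there is a $\bar G\in\HH$ with $|\dev_I(\bar G,a)-\dev_I(G,a)|\le Cn^{-2}$ for all bins $I$ and all $a\in[0,n]$.
\end{lemma}

\begin{proof}
First let the $N_x$ be independent Poisson variables with means $\lambda_x$. Summing~\eqref{eq:tail} over $x$ shows that (F1) fails with probability $n^{-\omega(1)}$. The same holds for (F2), by~\eqref{eq:chernoff} and a union bound.

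For (F3), restrict both $\err_I(a)$ and $\dev_I(G,a)$ to the $x$ with $\lambda_x\in W_I$. Under (F1) this does not change the former, and by~\eqref{eq:tail} it changes the latter by $n^{-\omega(1)}$. The restricted $\err_I(a)$ is a sum of independent terms in $[0,|W_I|]$. Its mean is the restricted $\dev_I(G,a)$, and its variance is at most $|W_I|^2m_I$. By Bernstein's inequality it is within $|W_I|(\ell\sqrt{m_I}+\ell^2)$ of its mean, except with probability $2e^{-c\ell^2}$. Take a union bound over $I$ and $a\in W_I\cap\Gamma$.

Conditioning on $\sum_xN_x=n$ multiplies the failure probabilities by $O(\sqrt n)$. After this conditioning both quantities in (F3) are $n$-Lipschitz in $a$, so (F3) extends from the grid to all of $W_I$.

To obtain $\bar G$, round each $\lambda_x$ up to $\bar\lambda_x\in\Gamma$ and give it weight $\lambda_x/\bar\lambda_x$. Then $\bar G[\lambda]=n$, and $|(\bar G-G)[f]|$ is at most $n^{-3}$ times the Lipschitz constant of $f(\lambda)/\lambda$ on $(0,n]$. The function $P_J(\lambda)/\lambda=\sum_{j\in J}\poi(\lambda,j-1)/j$ is bounded by $1$ and is $1$-Lipschitz. This gives the bound on $\dev_I$ and, together with (F2), shows that $\bar G\in\HH$.
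\end{proof}

We record some sums over bins. An integer $i$ lies in $J_I$ for $O(\ell^5)$ bins $I$, and each of them has $u_I\le2\ell\sqrt i$. A nonnegative integer variable $N$ of mean $\lambda$ has $\E\sqrt N\le\min(\lambda,\sqrt\lambda)$. Therefore
\begin{equation}\label{eq:sums}
\sum_Iu_Im_I\le C\ell^6\,nV(p),\qquad \sum_Iu_I^2m_I\le C\ell^7n .
\end{equation}
For $1\le T\le n^{1/3}$, there are $O(\ell^4T)$ bins with $u_I\le T$, and $T^2\le\sqrt{nT}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sums2}
\sum_{I:\,u_I\le T}u_I(\sqrt{m_I}+1)\le C\ell^6\sqrt{nT}.
\end{equation}

\subsection{A lower bound on the optimal error}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Given the counts, independently declare each observed $x$ \emph{typical} with probability
$\min_{i\in I}\poi(\lambda_x,i)/\poi(\lambda_x,N_x)$,
where $I$ is the bin of $N_x$. Let $U_I$ be the set of typical elements whose count lies in $I$. The probability of a vector of counts with sum $n$ is proportional to $\prod_x\poi(\lambda_x,N_x)$. Hence the joint probability of the counts and the declarations is unchanged when counts are permuted among the members of $U_I$.

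Fix a finite subset $\Omega$ of the support. Label $\Omega$ by a uniformly random injection into $\{1,\ldots,2|\Omega|\}$, and give the other elements fixed larger labels. Tell the oracle the count and the declaration of each label, the sets $U_I\cap\Omega$, and the set of unobserved elements of $\Omega$. The order of the samples carries no further information. We measure errors in units of $1/n$.

Exchanging both the labels and the counts of two members of $U_I\cap\Omega$ preserves the probability of the outcome and everything the oracle is told. Conditionally, then, $U_I\cap\Omega$ is matched to its set of labels uniformly at random. The oracle's expected error on these labels is thus at least $\min_a\sum_{x\in U_I\cap\Omega}|\lambda_x-a|$.

Similarly, the unobserved elements of $\Omega$ are placed uniformly among the unobserved labels in $\{1,\ldots,2|\Omega|\}$, and they fill at most half of them. So $0$ is a conditional median for each such label, and the expected error on these labels is at least $\sum_{x\in\Omega:N_x=0}\lambda_x$. Letting $\Omega$ increase to the whole support gives, by monotone convergence,
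\[
n\cdot\opt(p,n)\ge\E\Big[\sum_{x:N_x=0}\lambda_x+\sum_I\min_a\sum_{x\in U_I}|\lambda_x-a|\Big].
\]

It remains to restore the atypical elements. We always have $\sum_I\min_a\err_I(a)\le n$, so the failure of (F1) contributes $o(1)$. Under (F1), the inner minimum is attained in $W_I$, and restoring $x$ raises it by at most $|W_I|\le4\ell^2\sqrt{N_x}$. If $I$ has one member, then all elements with count in $I$ are typical. Otherwise $u_I\ge\ell^4/3$. In that case, for $\lambda\in W_I$ and $i\in I$,
\[
\poi(\lambda,i)/\poi(\lambda,i-1)=\lambda/i=1+O(\ell/u_I).
\]
Two members of $I$ differ by at most $3u_I\ell^{-4}$, so each element is atypical with probability $O(\ell^{-3})$. The expected total cost is $O(\ell^{-1}\sum_x\E\sqrt{N_x})=O(nV(p)/\ell)$.
\end{proof}

\subsection{The regret on one bin}

\begin{lemma}\label{lem:bin}
In the setting of Lemma~\ref{lem:band}, for a faithful sample and a bin with $\FF_I>0$ and $u_I\le n^{1/3}$,
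\[
\err_I(a_I)-\min_a\err_I(a)\le G\Big[\Big(\frac{2(\kappa+\eta)\sqrt\lambda}{\sigma}+\frac C{\sigma^2}\Big)P_I\Big]+C\ell^2u_I\Delta_I .
\]
\end{lemma}

\begin{proof}
Let $R$ denote the right-hand side, for a suitably large $C$. We verify the hypothesis of Lemma~\ref{lem:hedge} for $W=W_I$ and the measures $P_I\,dH$ with $H\in\HH$. Take $s<t$ in $W_I$, and let $F$ and $h$ be as in Lemma~\ref{lem:sandwich}. For $H,H'\in\HH$,
\begin{equation}\label{eq:two}
h\big(H[\phi^-_{s,t}P_I]-H'[\phi^+_{s,t}P_I]\big)\le h\,(H-H')[F(\sqrt\lambda)P_I]+H[\EE P_I]+H'[\EE P_I].
\end{equation}
The first term on the right is at most $C\ell^2u_I\Delta_I$, by Lemma~\ref{lem:band}.

For the other two terms, let $f(u)=\min(|u|,u_I+\ell)$. By~\eqref{eq:smooth}, the even function $f*\KK_\sigma$ is within $C/\sigma$ of $f$. Apply Lemma~\ref{lem:band} to it and to the constant function $1$, and use~\eqref{eq:tail} outside $W_I$. This gives
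\[
H[P_I]\le G[P_I]+C\Delta_I,\qquad H[\sqrt\lambda\,P_I]\le G[(\sqrt\lambda+C/\sigma)P_I]+C\ell u_I\Delta_I ,
\]
and likewise for $H'$. So~\eqref{eq:two} is at most $2R$, which is the required hypothesis.

By Lemma~\ref{lem:hedge}, some $a\in W_I$ has $\dev_I(H,a)-\dev_I(H,b)\le R$ for all $H\in\HH$ and $b\in W_I$. Since $\dev_I(H,\cdot)$ is $n$-Lipschitz, the same holds for $a_I$ with $R+2n^{-3}$ in place of $R$. Take $H=\bar G$ from Lemma~\ref{lem:faithful}. Let $b$ minimize $\err_I$, so that $b\in W_I$ by (F1). Finally, pass from $\dev_I$ to $\err_I$ by (F3). All the additional errors are $O(u_I\Delta_I)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:instance}}

Fix $\eta\in(0,\frac1{10})$ and put $L=\log(nv^3)$, so that $3\eps\ell\le L\le\ell$. Choose
\[
T=\frac{\ell^3}{v}\le n^{1/3},\qquad \sigma=\frac{2\sqrt{(1-2\eta)(1-\eta)L}}{1+2\eta}.
\]
This $\sigma$ lies in the range allowed by Lemma~\ref{lem:band}, and it makes $\rho=(1-\eta)L/2$. These parameters appear only in the analysis.

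The algorithm's error is given by $n\|p-q\|_1=\sum_{x:N_x=0}\lambda_x+\sum_I\err_I(a_I)$. Since $a_I\le5\ell^2N_x$ whenever $N_x\in I$, we always have $\|p-q\|_1\le1+5\ell^2$, so unfaithful samples are negligible. By Lemma~\ref{lem:oracle}, it suffices to bound $\sum_I(\err_I(a_I)-\min_a\err_I(a))$ for a faithful sample.

The bins with $u_I>T$ contribute at most $\sum_{x:N_x>T^2}4\ell^2\sqrt{N_x}\le4\ell^2n/T=4nv/\ell$. For the other bins we add up Lemma~\ref{lem:bin}. Since $\sum_IP_I(\lambda)=1-e^{-\lambda}\le\min(\lambda,\sqrt\lambda)$, the main terms total at most
\[
\frac{2(\kappa+\eta)}{\sigma}\,n\Psi(p)+\frac{Cnv}{\sigma^2}.
\]
By~\eqref{eq:sums} and~\eqref{eq:sums2}, the remaining terms total at most $C\ell^{13}e^\rho\sqrt{nT}+Cnv/\ell$. Here
\[
e^\rho\sqrt{nT}=\ell^{3/2}e^{-\eta L/2}\,nv\le\ell^{3/2}n^{-3\eps\eta/2}\,nv .
\]
Altogether,
\[
\E\|p-q\|_1-\opt(p,n)\le\frac{(\kappa+\eta)(1+2\eta)}{\sqrt{(1-2\eta)(1-\eta)}}\cdot\frac{\Psi(p)}{\sqrt L}+\frac{Cv}{\ell},
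\]
where $C$ depends only on $\eps$ and $\eta$. Since $\Psi(p)\le v$ and $\eta$ is arbitrary, the theorem follows. \qed

\section{Proof of Lemma~\ref{lem:band}}\label{ap:band}

By (F2) and the definition of $\HH$, every interval $J\subseteq J_I$ satisfies
\begin{equation}\label{eq:interval}
|(H-G)[P_J]|\le6\ell\sqrt{m_I}+9\ell^2 .
\end{equation}
Fix $j\in I$, and put $r=\lceil\eta j\rceil$ and $\sigma'=(1+2\eta)\sigma$. We first prove an estimate with the wider weight $\poi(\eta\lambda,r)$ in place of $\poi(\lambda,j)$. Namely, for even $F\in\BB_{\sigma'}$ with $\|F\|\le1$,
\begin{equation}\label{eq:wide}
\big|(H-G)[F(\sqrt\lambda)\poi(\eta\lambda,r)]\big|\le C\ell^5e^\rho(\sqrt{m_I}+1)/\sqrt j .
\end{equation}

\subsection{Expanding in Poisson functions}

The function $f(z)=F(\sqrt z)\poi(\eta z,r)$ is entire, because $F$ is even. Define $g$ by $e^zf(z)=\sum_{i\ge0}g(i)z^i/i!$. Then $f(\lambda)=\sum_ig(i)\poi(\lambda,i)$, and $g(0)=0$ because $r\ge1$. Also, $e^zf'(z)=\sum_i(g(i+1)-g(i))z^i/i!$.

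Take an integer $i\ge1$. Let $z$ have modulus $i$ and argument $\theta\in[-\pi,\pi]$, and put $y=|\Im\sqrt z|=\sqrt i\,|\sin(\theta/2)|$. Then $\Re z=i-2y^2$ and $|z-i|=2y\sqrt i$. Since $\sigma'y-2(1-2\eta)y^2\le\rho$, we get
\[
|e^zf(z)|\le e^i\poi(\eta i,r)\,e^{\sigma'y-2(1-\eta)y^2}\le e^i\poi(\eta i,r)\,e^{\rho-2\eta y^2}.
\]
We have $i!\,e^i/i^i\le e\sqrt i$. We also have $\sqrt i\int_{-\pi}^\pi(1+y)e^{-2\eta y^2}d\theta\le C$, because $y$ is within a constant factor of $\sqrt i\,|\theta|$. Cauchy's formula on the circle $|z|=i$ therefore gives
\begin{equation}\label{eq:coef}
|g(i)|\le Ce^\rho\poi(\eta i,r).
\end{equation}
Next,
\[
f'(z)=\poi(\eta z,r)\left(\frac{r-\eta z}{z}F(\sqrt z)+\frac{F'(\sqrt z)}{2\sqrt z}\right).
\]
For $i\in J_I$ we have $|r-\eta i|\le1+|i-j|\le C\ell^2\sqrt i$. So the bracket has modulus at most $C(\ell^2+y)e^{\sigma'y}/\sqrt i$, and the same computation gives
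\[
|g(i+1)-g(i)|\le C\ell^2e^\rho\poi(\eta i,r)/\sqrt i\qquad(i\in J_I).
\]

By~\eqref{eq:poi}, $\poi(\eta i,r)\le C/\sqrt j$, and $\sum_{i\in J_I}i^{-1/2}\le C\ell$. Summation by parts thus expresses $\sum_{i\in J_I}g(i)\poi(\lambda,i)$ as a linear combination of functions $P_J$, for intervals $J\subseteq J_I$, whose coefficients have absolute sum at most $C\ell^3e^\rho/\sqrt j$. By~\eqref{eq:interval}, this part of $f$ obeys the bound~\eqref{eq:wide}.

For positive $i\notin J_I$, we have $|\sqrt{\eta i}-\sqrt r|\ge\sqrt\eta(\ell-1)-1$. Since $e^\rho\le n$, \eqref{eq:chernoff} and~\eqref{eq:coef} give $|g(i)|=n^{-\omega(1)}$ uniformly. Moreover $\sum_{i\ge1}(H+G)[\poi(\lambda,i)]\le(H+G)[\lambda]=2n$. These terms therefore contribute $n^{-\omega(1)}$, which proves~\eqref{eq:wide}.

When $F\equiv1$, the derivation of~\eqref{eq:coef} does not need the factor $e^\rho$. Together with~\eqref{eq:interval}, this gives
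\begin{equation}\label{eq:mass}
(H+G)[\poi(\eta\lambda,r)]\le C(m_I+\ell^2)/\sqrt j .
\end{equation}

\subsection{Restoring the original weight}

We factor $\poi(u^2,j)=\poi(\eta u^2,r)\,\psi_j(u)$, where
\[
\psi_j(u)=\frac{\poi((1-\eta)u^2,\,j-r)}{\binom jr\eta^r(1-\eta)^{j-r}} .
\]
The denominator is at least $c/\sqrt j$ by Stirling's formula, and $j-r+1\ge(1-\eta)j$. So~\eqref{eq:poi} gives $|\psi_j(w)|\le Ce^{2(\Im w)^2}$ for complex $w$. By Cauchy's estimates, each derivative of $\psi_j$ is bounded on $\R$, uniformly in $j$. By~\eqref{eq:smooth} with $m=18$, the even function $\tilde\psi_j=\psi_j*\KK_{\eta\sigma}$ is within $C\ell^{-9}$ of $\psi_j$.

Now let $F\in\BB_{(1+\eta)\sigma}$ be even with $\|F\|\le1$. Apply~\eqref{eq:wide} to $F\tilde\psi_j\in\BB_{\sigma'}$, and use~\eqref{eq:mass} to bound the contribution of $F\cdot(\psi_j-\tilde\psi_j)$. We obtain
\[
\big|(H-G)[F(\sqrt\lambda)\poi(\lambda,j)]\big|\le C\Delta_I/\sqrt j .
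\]
The lemma follows, since $\sum_{j\in I}j^{-1/2}\le C$. \qed

\section{Proofs of Lemmas~\ref{lem:hedge} and~\ref{lem:sandwich}}\label{ap:approx}

\subsection{Reducing to equal distances}

\begin{proof}[Proof of Lemma~\ref{lem:hedge}]
For $a\in W$, let $R_+(a)$ be the supremum of $\mu[|\lambda-a|-|\lambda-b|]$ over $\mu\in\mathcal M$ and $b\in W$ with $b\ge a$. Define $R_-(a)$ in the same way with $b\le a$. Both functions are nonnegative and Lipschitz. The first vanishes at the right end of $W$, and the second at the left end. So they agree at some point $a$, which we translate to $0$.

Suppose that their common value exceeds $R$. Then there are $\mu,\nu\in\mathcal M$ and $b,b'>0$ with $[-b',b]\subseteq W$ such that
\[
b\,\mu[\ramp_{0,b}]>R,\qquad -b'\,\nu[\ramp_{-b',0}]>R .
\]
The hypothesis of the lemma is invariant under reflection, so we may assume that $b\ge b'$. Put $\tau=(b-b')/2$. Let $Q$ be the probability measure that has density $2/b$ on $[0,\tau]$ and an atom of mass $b'/b$ at $\tau$. For $z\in[0,\tau]$, write $\phi^\pm_z$ for the functions belonging to the interval $[-b',b'+2z]\subseteq W$, whose midpoint is $z$. We claim that, pointwise,
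\[
\int\phi_z^-\,dQ(z)\ge\ramp_{0,b},\qquad \int\phi_z^+\,dQ(z)\le\ramp_{-b',0}.
\]

The first inequality is trivial at $\lambda<0$. For $0\le\lambda<\tau$, we have $\phi_z^-(\lambda)\ge0$ when $z\le\lambda$. The average is then at least $-1+2\lambda/b=\ramp_{0,b}(\lambda)$. For $\lambda\ge\tau$, every $z$ has $\phi_z^-(\lambda)=\ramp_{-b',b'+2z}(\lambda)\ge\ramp_{0,b}(\lambda)$. The second inequality is trivial at $\lambda>0$. For $\lambda\le0$, every $z$ has $\phi_z^+(\lambda)=\ramp_{-b',b'+2z}(\lambda)\le\ramp_{-b',0}(\lambda)$. This proves the claim.

Averaging the hypothesis over $Q$ now gives
\[
\frac Rb+\frac R{b'}<\mu[\ramp_{0,b}]-\nu[\ramp_{-b',0}]\le2R\int\frac{dQ(z)}{b'+z}.
\]
The trapezoid rule overestimates the integral of a convex function, so
\[
\int\frac{dQ(z)}{b'+z}\le\frac\tau b\Big(\frac1{b'}+\frac1{b'+\tau}\Big)+\frac{b'}{b(b'+\tau)}=\frac{\tau}{bb'}+\frac1b=\frac12\Big(\frac1b+\frac1{b'}\Big).
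\]
This is a contradiction.
\end{proof}

\subsection{The best approximation inside the gap}

The definition of $A(d)$ imposes nothing on $(-d,d)$. The next lemma shows that a best approximation is well behaved there too.

\begin{lemma}\label{lem:shape}
For each $d>0$ there is an odd $S_d\in\BB_1$ with $\phi^-_{-d,d}-A(d)\le S_d\le\phi^+_{-d,d}+A(d)$ on $\R$.
\end{lemma}

\begin{proof}
Fix $\eta>0$, and take $S\in\BB_1$ within $A(d)+\eta$ of $\sgn$ on $|y|\ge d$. Let $N$ be large and odd, and let $N'=N/(1+\eta)$. Fix $t>0$ with $\sinh t<(1+\eta)t$. On the ellipse with foci $\pm1$ and minor semiaxis $\sinh t$, we have $|S(N'z)|\le\|S\|e^{N'\sinh t}$. Truncating the Chebyshev series of $S(N'z)$ at degree $N$ therefore leaves an error on $[-1,1]$ of at most $2\|S\|e^{N'\sinh t-Nt}/(e^t-1)=o(1)$ (see~\cite{DL}).

Let $P$ be the best approximation to the constant $1$ on $[d/N',1]$ by odd polynomials of degree at most $N$, and let $\alpha$ be its error. Clearly $0<\alpha<1$. Comparing with the odd part of the truncated series gives $\alpha\le A(d)+2\eta$ for large $N$. These polynomials form a Haar space of dimension $(N+1)/2$ on the interval. By the alternation theorem, $|P-1|$ equals $\alpha$ at $(N+3)/2$ points. At least $(N-1)/2$ of these points $z_i$ are interior, and hence are zeros of $P'$. Together with their negatives they exhaust the zeros of $P'$, so
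\[
P'(z)=P'(0)\prod_i(1-z^2/z_i^2).
\]
Since $P(d/N')\ge1-\alpha>0$, the polynomial $P$ is increasing and concave on $[0,d/N']$. Consequently
\[
(1-\alpha)\min(1,N'z/d)\le P(z)\le1+\alpha\qquad(0\le z\le1).
\]
The functions $P(\sin(y/N'))$ are odd, lie in $\BB_{1+\eta}$, and are bounded by $2$. Take locally uniform limits along subsequences, first as $N\to\infty$ and then as $\eta\to0$. We obtain an odd $S_d\in\BB_1$ with $(1-A(d))\min(1,y/d)\le S_d(y)\le1+A(d)$ for $y\ge0$. This implies the lemma.
\end{proof}

\subsection{Passing to the square-root scale}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
In this proof $C$ denotes an absolute constant. Put
\[
u_0=\frac{\sqrt s+\sqrt t}2,\qquad d=\frac{\sigma(\sqrt t-\sqrt s)}2,\qquad \zeta(u)=\frac{u^2-(s+t)/2}{h}.
\]
Then $h=2u_0d/\sigma$. We distinguish two cases, according to an absolute threshold $d_0\ge1$ that is chosen in the first.

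\medskip
\noindent\emph{Long intervals: $d>d_0$.}
Let $g(y)=2y-y|y|$ on $[-1,1]$, and $g(y)=\sgn y$ elsewhere. The even function $f(u)=g(\zeta(u))$ lies between $\phi^-_{s,t}(u^2)$ and $\phi^+_{s,t}(u^2)$. Its derivative is Lipschitz, and $hf''=4u^2g''(\zeta)/h+2g'(\zeta)$ almost everywhere. This vanishes unless $|u|\le\sqrt t\le2u_0$. Hence $h|f''(u)|\le8\sigma|u|/d+4$. Take $F=f*\KK_\sigma$. By Taylor's theorem,
\[
h|F(u)-f(u)|\le\frac1{2\sigma^2}\int y^2|\KK(y)|\Big(\frac{8(\sigma|u|+|y|)}{d_0}+4\Big)dy\le\frac{C|u|}{d_0\sigma}+\frac C{\sigma^2}.
\]
We choose $d_0$ so that $C/d_0\le2\kappa$, and this case is complete.

\medskip
\noindent\emph{Short intervals: $d\le d_0$.}
Let $f(y)$ be the point of $[\phi^-_{-d,d}(y),\phi^+_{-d,d}(y)]$ that is nearest to $S_d(y)$. Then $|f-S_d|\le A(d)\le1$, and $f(y)=\sgn y$ for $|y|\ge d$. In particular $|S_0(y)-f(y)|\le C(1+|y|)^{-2}$. To make the error decay away from the origin, take $\eta'\in(0,\eta]$ and set
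\[
\tilde S(y)=\chi(\eta'y)S_d(y)+(1-\chi(\eta'y))S_0(y)\ \in\BB_{1+\eta}.
\]
Since $1-\chi(\eta'y)\le\eta'|y|$, we have $|\tilde S(y)-f(y)|\le A(d)\chi(\eta'y)+C\eta'/(1+|y|)$. For $\eta'$ small enough in terms of $\eta$, it follows that
\begin{equation}\label{eq:local}
d\,|\tilde S(y)-f(y)|\le\kappa+\eta,\qquad |y|\,|\tilde S(y)-f(y)|\le C_\eta .
\end{equation}
Define the even function
\[
F(u)=\tilde S(\sigma(u-u_0))+\tilde S(-\sigma(u+u_0))+1 .
\]
Take $u\ge0$ and $y=\sigma(u-u_0)$. Since $u_0\le u+|y|/\sigma$, the bounds~\eqref{eq:local} give
\[
h\,|\tilde S(y)-f(y)|\le\frac{2(\kappa+\eta)u}{\sigma}+\frac{2d_0C_\eta}{\sigma^2}.
\]
Since $\sigma(u+u_0)\ge\sigma u_0\ge d$, they also give $h\,|\tilde S(-\sigma(u+u_0))+1|\le2d_0C_\eta/\sigma^2$.

It remains to compare $f(y)$ with $\phi^\pm_{s,t}(u^2)$. Put $\xi=d^2/(h\sigma^2)$. We show that
\[
\phi^-_{s,t}(u^2)\le f(y)\le\phi^+_{s,t}(u^2)+(2d_0+2)\xi ,
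\]
which finishes the proof because $h\xi\le d_0^2/\sigma^2$. For $|y|\ge d$, all three functions equal $\sgn y$. For $|y|<d$, a direct computation gives $\zeta(u)=y/d-(d^2-y^2)/(h\sigma^2)$, and so $\zeta\le y/d\le\zeta+\xi$.

The lower bound is trivial if $\zeta<0$. Otherwise $y\ge0$ and $f(y)\ge y/d\ge\zeta$. The upper bound is trivial if $\zeta>0$. If $\zeta\le0$ and $y\le0$, then $f(y)\le y/d\le\zeta+\xi$. If $\zeta\le0<y$, then $y\le d\xi$ and $\zeta\ge-\xi$. Since $\|S_d'\|\le2$, in this last case $f(y)\le\max(2y,y/d)\le(2d_0+1)\xi\le\zeta+(2d_0+2)\xi$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:k}}\label{ap:lower}

\subsection{The dual problem}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Choose $d_1$ with $d_1A(d_1)>\kappa'$. Consider the space of continuous functions on $\{|y|\ge d_1\}$ that vanish at infinity. In this space, $\sgn-S_0$ has distance at least $A(d_1)$ from the Schwartz functions in $\BB_1$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $\{|y|\ge d_1\}$, of total variation at most $1$, that annihilates those functions and has $\nu[\sgn-S_0]\ge A(d_1)$. It annihilates every translate of $\KK$, so $\nu[S_0]=0$ by Fubini's theorem. Replacing $\nu$ by its odd part preserves all of these properties.

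Let $d\nu_\eta=\chi(\eta y)\,d\nu$. For $|\omega|\le1-\eta$, the function $\chi(\eta y)\sin(\omega y)$ is a Schwartz function in $\BB_1$, so $\nu_\eta[\sin(\omega y)]=0$. By dominated convergence, we may choose $\eta>0$ with $(1-\eta)d_1\nu_\eta[\sgn]>\kappa'$.

Let $X'$ be distributed according to the normalized positive part of $\nu_\eta$. Since $\nu_\eta$ is odd, every bounded odd $f$ has $\E f(X')=\nu_\eta[f]/|\nu_\eta|(\R)$, and the denominator is at most $1$. So $X=(1-\eta)X'$ and $d=(1-\eta)d_1$ have the first three properties. The tail bound follows from the decay of $\chi$.
\end{proof}

\subsection{The random instance}

Fix $\eps$, $\eta>0$ and $\kappa'\in(0,\kappa)$, and take $X$ and $d$ from Lemma~\ref{lem:dual}. Differentiating $\E\sin(\omega X)$ at $0$ shows that $\E X=0$. With $k$ and $L$ as in Proposition~\ref{prop:lower}, set
\[
\lambda_0=\max(\lambda_*,n/k),\qquad\sigma=2\sqrt{(1+\eta)L},\qquad D=\ell^4,\qquad
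B=\Big\lceil\frac{\sqrt{\lambda_0}}{\ell^5}\Big\rceil,\qquad M=\Big\lfloor\frac n{\lambda_0B}\Big\rfloor .
\]
Then $\gamma(n/k)=(1-e^{-\lambda_0})/\sqrt{\lambda_0}$ and $\sigma^2=\Theta(\ell)$. We also have $BM=(1-o(1))n/\lambda_0$, $BM\le k$, and $M\le\ell^5e^L$.

There are $B$ clusters of $M$ elements each. Cluster $s\in\{0,\ldots,B-1\}$ has center $u_s=u_0+2sD$ and an independent uniform sign $\theta_s$. Each element $x$ receives an independent copy $X_x$ of $X$. With probability $1-\ell^{-9}$ we put $Y_x=X_x/\sigma$. Otherwise $x$ is \emph{masked}, and $Y_x$ is uniform on $[-D/2,D/2]$. Thus $\E Y_x=0$ and $\E Y_x^2=O(1/\ell)$. For $x$ in cluster $s$, define
\[
\mu_x=(u_s+\theta_sY_x)^2,\qquad\Lambda=\sum_x\mu_x,\qquad p(x)=\mu_x/\Lambda .
\]
(If $\Lambda=0$, let $p$ be any distribution on the $BM$ elements.) The elements are labeled by a uniformly random injection into $\{1,\ldots,2BM\}$.

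The mean $\bar\Lambda=\E[\Lambda\mid\theta]$ does not depend on the signs. It is continuous in $u_0$, and it equals $(1+o(1))nu_0^2/\lambda_0$ uniformly for $u_0/\sqrt{\lambda_0}\in[\frac12,2]$. We may therefore choose $u_0$ so that
\[
\bar\Lambda=n+n^{0.6},\qquad u_s=(1+o(1))\sqrt{\lambda_0}\quad\text{uniformly in }s .
\]
Given the signs, the variables $\mu_x-u_s^2$ are independent, with $L^m$ norms at most $C_m\sqrt{\lambda_0}D^2$. By the Marcinkiewicz--Zygmund inequality, $\Lambda-\bar\Lambda$ has $L^m$ norm at most $C_m\sqrt n\,\ell^8$ for every $m$. Hence
\begin{equation}\label{eq:total}
\E\,\|p-\mu/\bar\Lambda\|_1=\E|\Lambda/\bar\Lambda-1|\le C\ell^8/\sqrt n,\qquad \Pr[|\Lambda-\bar\Lambda|>n^{0.55}]=n^{-\omega(1)} .
\end{equation}

From here on, $N_x$ denotes a Poisson variable with mean $\mu_x$, drawn independently for each $x$. The masked elements make every relevant count reasonably likely, and this hides the signs.

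\begin{lemma}\label{lem:hide}
Let $Q_\pm$ be the law of $N_x$, for $x$ in cluster $s$, given $\theta_s=\pm1$. Then the total variation distance between $Q_+^{\otimes M}$ and $Q_-^{\otimes M}$ is $o(1)$, uniformly in $s$.
\end{lemma}

\begin{proof}
Let $f_j(u)=\poi(u^2,j)$. In its Fourier integral, move the line of integration a distance $y=|\omega|/4$ from the real axis. By~\eqref{eq:poi},
\[
|\hat f_j(\omega)|\le e^{-|\omega|y+2y^2}\int_\R\poi(u^2+y^2,j)\,du\le\frac{C(1+|\omega|)\,e^{-\omega^2/8}}{\sqrt{j+1}} .
\]
For the second step, the range $|u|\le y$ contributes at most $2y/\sqrt{j+1}$ to the integral. On the rest, the substitution $\lambda=u^2+y^2\le2u^2$ gives at most $\sqrt2\int_0^\infty\poi(\lambda,j)\lambda^{-1/2}d\lambda\le C/\sqrt{j+1}$.

The characteristic functions of $u_s+X/\sigma$ and $u_s-X/\sigma$ agree on $[-\sigma,\sigma]$, and the masked parts of $Q_+$ and $Q_-$ are equal. Fourier inversion therefore gives
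\[
|Q_+(j)-Q_-(j)|\le\frac1\pi\int_{|\omega|>\sigma}|\hat f_j(\omega)|\,d\omega\le\frac{Ce^{-\sigma^2/8}}{\sqrt{j+1}} .
\]

Call $j$ \emph{near} if $|\sqrt j-u_s|\le D/4$. By Stirling's formula, $f_j\ge c/\sqrt{j+1}$ on $[\sqrt j,\sqrt j+1]$. For near $j$, the masked part thus gives $Q_+(j)\ge c\,\ell^{-9}/(D\sqrt{j+1})$. Also $\sum_{j\text{ near}}(j+1)^{-1/2}=O(D)$. The other $j$ satisfy
\[
\sum_{j\text{ not near}}|Q_+(j)-Q_-(j)|\le2\Pr[|X|/\sigma>D/8]+4e^{-D^2/64}=n^{-\omega(1)},
\]
by~\eqref{eq:chernoff} and the tail bound on $X$. Consequently
\[
\sum_j\big(\sqrt{Q_+(j)}-\sqrt{Q_-(j)}\big)^2\le\sum_{j\text{ near}}\frac{(Q_+(j)-Q_-(j))^2}{Q_+(j)}+n^{-\omega(1)}\le C\ell^{17}e^{-(1+\eta)L}.
\]
This is $o(1/M)$, and squared Hellinger distance is subadditive over products.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We bound the average regret on the random instance from below. For $x$ in cluster $s$, change coordinates to
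\[
Z_x=\frac{\sigma(\mu_x-u_s^2)}{2u_s}=\sigma\theta_sY_x+\frac{\sigma Y_x^2}{2u_s},\qquad\text{so that}\qquad\E|Z_x-\theta_sX_x|=o(1).
\]
Let $U=\E\sum_xp(x)e^{-\mu_x}$. All $o(1)$ terms below are uniform in $x$ and in the learner.

\medskip
\noindent\emph{The learner.}
Given $\mu$, the counts $(N_x)$ describe a sample from $p$ whose size is Poisson with mean $\Lambda$. By~\eqref{eq:total}, this size is at least $n$ except with probability $n^{-\omega(1)}$. Run the learner on a random subsample of size $n$, and output $0$ if there is none. This increases its expected error by at most $n^{-\omega(1)}$, so it suffices to bound learners that see the counts $(N_x)$.

Tell the learner which element each observed label denotes. As in the proof of Lemma~\ref{lem:oracle}, $0$ is a conditional median for every unobserved label. The expected error on those labels is thus at least $U$. For observed $x$, write the learner's estimate as $(u_s^2+2u_s\hat Z_x/\sigma)/\bar\Lambda$. Here $\hat Z_x$ is a function of the counts and of independent randomness. By~\eqref{eq:total}, the learner's average error is at least
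\[
U+\sum_x\frac{2u_s}{\sigma\bar\Lambda}\,\E\big[\mathbf 1_{N_x\ge1}|Z_x-\hat Z_x|\big]-O(n^{-0.4}).
\]

Fix $x$. Poisson laws with means $a^2$ and $b^2$ are within $|a-b|$ in total variation. Replacing $N_x$ by an independent Poisson variable of mean $u_s^2$ therefore changes the joint law of $(\theta_s,X_x,\text{counts})$ by at most $\E|Y_x|=o(1)$. By Lemma~\ref{lem:hide}, replacing the other counts of the cluster by independent draws from $Q_+$ changes it by a further $o(1)$. After both changes, $\theta_sX_x$ is symmetric and independent of all the counts.

For fixed $t$, clip both $\theta_sX_x$ and $\hat Z_x$ to $[-t,t]$. This does not increase their distance, and it makes the loss bounded. Since $0$ is a median of the clipped symmetric variable, under the original law we have
\[
\E\big[\mathbf 1_{N_x\ge1}|\theta_sX_x-\hat Z_x|\big]\ge(1-e^{-u_s^2})\,\E\min(|X|,t)-o(1).
\]
As $t$ is arbitrary, the learner's average error is at least
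\begin{equation}\label{eq:learner}
U+\frac{2\gamma(n/k)}{\sigma}\big(\E|X|-o(1)\big)-O(n^{-0.4}).
\end{equation}

\medskip
\noindent\emph{The oracle.}
Consider the following rule for a sample of size exactly $n$. An element seen $j\ge1$ times is assigned $(u_s^2+2u_s\theta_sd/\sigma)/\bar\Lambda$, where $u_s$ is the center nearest to $\sqrt j$. Unobserved elements are assigned $0$. The rule ignores labels, so for each realization of the instance its expected error is an upper bound on $\opt(p,n)$.

Except with probability $n^{-\omega(1)}$, we have $n\le\Lambda\le n+2n^{0.6}$, every $|Y_x|$ is at most $D/2$, and the sample satisfies (F1). In that event $|\sqrt{np(x)}-\sqrt{\mu_x}|=O(n^{1/3-0.4})=o(1)$, so each observed element is matched to its own cluster. The exceptional event is negligible, because the error of the rule is always $n^{O(1)}$. For $\Lambda$ in the stated range, the probability $(1-p(x))^n$ of missing $x$ is within $O(n^{-0.4})$ of $e^{-\mu_x}$. Hence
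\[
\E\opt(p,n)\le U+\sum_x\frac{2u_s}{\sigma\bar\Lambda}\,\E\big[(1-e^{-\mu_x})|Z_x-\theta_sd|\big]+O(n^{-0.4}).
\]
We have $|e^{-\mu_x}-e^{-u_s^2}|\le|Y_x|$, and $\E[|Y_x|\,|X_x-d|]=o(1)$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:oracle}
\E\opt(p,n)\le U+\frac{2\gamma(n/k)}{\sigma}\big(\E|X-d|+o(1)\big)+O(n^{-0.4}).
\end{equation}

Subtract~\eqref{eq:oracle} from~\eqref{eq:learner}. Since $|X|\ge d$, we have $\E|X|-\E|X-d|=d\cdot\E\sgn X>\kappa'$. Since $\gamma(n/k)\ge cn^{-1/3}$, the terms $O(n^{-0.4})$ are negligible. Thus
\[
\Reg(n,k)\ge\frac{(\kappa'-o(1))\,\gamma(n/k)}{\sqrt{(1+\eta)L}} .
\]
Letting $\eta\to0$ and $\kappa'\to\kappa$ proves the proposition. \qed

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:k}, part 1, and of Theorem~\ref{thm:main}]
For $k\le n$ the lower bound is Proposition~\ref{prop:lower}. For $k>n$ it follows from $\Reg(n,k)\ge\Reg(n,n)$ and $\gamma(n/k)=\gamma(1)$.

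For the upper bound, let $\psi(\lambda)=\sqrt\lambda(1-e^{-\lambda})$. Then
\[
\psi''(\lambda)=-\tfrac14\lambda^{-3/2}(1-e^{-\lambda})+\lambda^{-1/2}(1-\lambda)e^{-\lambda}<0\qquad(\lambda\ge1).
\]
The function $\lambda\gamma(\lambda)$ equals $\psi$ beyond $\lambda_*$. Below $\lambda_*$ it follows the tangent to $\psi$ at $\lambda_*$. It is therefore a concave majorant of $\psi$. For support size at most $k<\infty$, Jensen's inequality gives $\Psi(p)=\frac1n\sum_x\psi(\lambda_x)\le\gamma(n/k)$. For $k=\infty$ the same bound is immediate.

By Cauchy--Schwarz, $V(p)\le v$ for $v=\sqrt{\min(k,n)/n}$. This $v$ satisfies $v\le C\gamma(n/k)$ and $\log(nv^3)=\frac12\log(\min(k,n)^3/n)$. Theorem~\ref{thm:instance} now gives the upper bound. The case $k=\infty$ is Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:k}, part 2]
A binomial variable of mean $\lambda$ has mean absolute deviation at most $\sqrt{2\lambda/\pi}+C$, by the Berry--Esseen theorem in Wasserstein distance. So the empirical distribution has expected error at most $\sqrt{2k/(\pi n)}+Ck/n$. This gives the upper bound.

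For the lower bound, use the random instance above with $\lambda_0=n/k$, $B=k$ and $M=1$, and with every element masked. Since $kD=o(\sqrt{\lambda_0})$, the choice of $u_0$, the bounds~\eqref{eq:total} and the reduction to Poisson counts remain valid. Except with probability $n^{-\omega(1)}$, every element is observed and is identified by its nearest center. Hence $\E\opt(p,n)=n^{-\omega(1)}$.

With probability $1-o(1)$, a given $x$ has $|\sqrt{N_x}-u_s|\le D/2-\ell$. The posterior law of $\mu_x$ is then a Gamma law of shape $N_x+\frac12=(1+o(1))\lambda_0$, conditioned on an interval that extends at least $\ell$ standard deviations to each side of its mean. After standardization, this law converges to the standard normal. Every estimate of $\mu_x$ thus has expected error at least $(1-o(1))\sqrt{2\lambda_0/\pi}$. Summing over $x$ and dividing by $\bar\Lambda$ gives $(1-o(1))\sqrt{2k/(\pi n)}$. The normalization error in~\eqref{eq:total} is negligible because $k\ge n^\eps$.
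\end{proof}

\section{Proof of Fact~\ref{fact:kappa}}\label{ap:kappa}

\noindent\emph{Upper bound.}
Let $P_N$ be the best approximation of degree $N$ to $|z|$ on $[-1,1]$. Bernstein~\cite{Bernstein} proved that $N$ times its error converges to a constant $\beta$, and Varga and Carpenter~\cite{VC} proved that $\beta=0.2801\ldots$. The function $f_N(y)=NP_N(\sin(y/N))$ lies in $\BB_1$. It is uniformly within $\beta+o(1)$ of $N|\sin(y/N)|$, which is $1$-Lipschitz and tends to $|y|$. So the functions $(f_N(y+d)-f_N(y-d))/(2d)$ form a bounded subset of $\BB_1$. Any subsequential limit is within $\beta/d$ of $(|y+d|-|y-d|)/(2d)$, which equals $\sgn y$ for $|y|\ge d$. Hence $\kappa\le\beta<0.281$.

\medskip
\noindent\emph{Lower bound.}
Let $d=0.7$ and $\Omega(z)=(z^2-d^2)\cos\sqrt{z^2-9/4}$. The zeros of this entire function are simple and lie at $\pm y_m$. Here $y_0=d$, and $y_m=\sqrt{t_m^2+9/4}$ with $t_m=(m-\frac12)\pi$ for $m\ge1$. We have $1/\Omega'(y_m)=(-1)^mw_m$, where
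\[
w_0=\frac1{2d\cosh\sqrt{9/4-d^2}},\qquad w_m=\frac{t_m}{y_m(y_m^2-d^2)}\quad(m\ge1).
\]
On the circles $|z|=m\pi$ with $m$ large, $|\Omega(z)|\ge c|z|^2e^{|\Im z|}$. The residue theorem applied to $S/\Omega$ therefore gives
\[
\sum_{m\ge0}(-1)^mw_mS(y_m)=0\qquad\text{for every odd }S\in\BB_1 .
\]
Taking the odd part does not worsen an approximation of $\sgn$, so $A(d)\ge\sum_m(-1)^mw_m\big/\sum_mw_m$. To four decimal places, $w_0,\ldots,w_7$ are
\[
0.3542,\quad0.1711,\quad0.0398,\quad0.0155,\quad0.0081,\quad0.0049,\quad0.0033,\quad0.0024 .
\]
The remaining weights decrease, and their sum is at most $\sum_{m\ge8}t_m^{-2}\le1/(7\pi^2)$. So the alternating sum exceeds $0.211$ and the full sum is below $0.615$. Hence $\kappa>0.7\cdot0.211/0.615>0.24$. \qed

\medskip
The variable that takes the value $(-1)^my_m$ with probability proportional to $w_m$ has the properties stated in Example~\ref{ex:hidden}.

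\end{document}
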